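# Tight Lower Bounds for Bicriteria Fair Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair correlation clustering, each of $\ell$ protected groups has a cap $\alpha_i$ on its share of any cluster. Ahmadian and Negahbani [1] gave an $O(1/(\epsilon\alpha_{\min}))$-approximation whose non-singleton clusters exceed the caps by a factor of at most $1+\epsilon$. They suspected that some violation is unavoidable. We confirm this and determine how far their ratio can be improved.

- For disjoint groups, exact fairness is NP-hard to approximate within $n^{1-\delta}$. With violation, it is NP-hard to achieve $\epsilon^{-1+\delta}$ times any fixed polynomial in $\ell$ and $1/\alpha_{\min}$, while $O(1/\epsilon)$ is achievable.
- For overlapping groups, their ratio is optimal in polynomial time, up to an absolute constant, for every fixed $\alpha_{\min}\le 1/64$. This assumes that 3SAT on $\nu$ variables has no $2^{\nu^{1/2+o(1)}}$-time algorithm.
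- For fixed $\alpha_{\min}$, quasi-polynomial time gives ratio $O(1/\epsilon)$ with an absolute constant. Ratio $o(1/\epsilon)$ is NP-hard even when all caps are $1/2$.

## 1 Introduction

When a clustering informs decisions about people, one may require that no protected group be over-represented in any cluster. This requirement goes back to Chierichetti et al. [2]. Many algorithms meet it only approximately [3], so it matters what a small violation buys.

*Correlation clustering* [4] takes $n$ points with every pair labeled similar ($+$) or dissimilar ($-$), and asks for a partition that contradicts as few labels as possible. In the fair version of Ahmadian and Negahbani [1], the groups, or *colors*, may overlap, and color $i$ may fill at most an $\alpha_i$ fraction of any cluster. Their algorithm outputs singletons and clusters that obey the caps up to a factor $1+\epsilon$. Its cost is $O(1/(\epsilon\alpha_{\min}))$ times that of the best exactly fair clustering, where $\alpha_{\min}=\min_i\alpha_i$.

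This leaves two questions. **(1)** Is the violation needed, as suspected in [1], and must the cost grow as the violation shrinks? The question is sharpest for disjoint colors. There, caps equal to the population shares can be met exactly, with a ratio polynomial in $\ell$ [5]. **(2)** Must the factors $1/\epsilon$ and $1/\alpha_{\min}$ multiply, or is their product an artifact of the rounding?

We answer both questions with lower bounds that apply to all efficient algorithms.

### 1.1 Our Result

In the table, time is polynomial in the input size and $1/\epsilon$, and $c,\delta>0$ are arbitrary constants. SH is the Satisfiability Hypothesis, defined in Section 2.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Disjoint colors | Ratio $(\ell/\alpha_{\min})^c\,\epsilon^{-1+\delta}$ is NP-hard (Corollary 1) | $4+20/\epsilon$ (Theorem 5) |
| Overlapping, $\alpha_{\min}\le 1/64$ fixed | $\Omega(1/(\epsilon\alpha_{\min}))$ under SH (Theorem 2) | $O(1/(\epsilon\alpha_{\min}))$ [1] |
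| Overlapping, $\alpha_{\min}\le 1/2$ and $\epsilon$ fixed | $\Omega(1/\epsilon)$ unless P = NP (Theorem 6) | $4+80/\epsilon$ (Theorem 5) |

The first row comes from a gap between cost $3n$ and cost $n^{2-\delta}$. In those instances, the caps exceed the population shares by only $n^{-1+\delta}$ in total. So the $O(\ell^{3.81})$-approximation of [5] for exact shares has no counterpart once the caps are loosened even this little. The idea is to encode a combinatorial problem in the fractional parts of the numbers $\alpha_i|C|$.

The second row shows that the ratio of [1] is optimal. It cannot be upgraded to NP-hardness unless NP has quasi-polynomial algorithms, by Theorem 5.

The first two lower bounds use an $\epsilon$ that shrinks with $n$. For the second, this is necessary by Theorem 5. We do not settle disjoint colors with constant $\epsilon$, or models that allow an additive violation in every cluster.

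### 1.2 Related Work

**Fair correlation clustering.** The problem was introduced in [6, 7], and [6] proves NP-hardness. Exact optimization is hard even on trees [8], and [9] studies structural parameters. Schwartz and Zats [10] exclude every finite ratio on incomplete graphs. We know of no published super-constant hardness for complete graphs.

The closest work besides [1] is that of Chakraborty et al. [5] on repairing a given clustering. Our algorithm uses their plan of clustering first and repairing afterwards. Chatterjee [11, Section 7.3] asks for bicriteria or exact repair with overlapping groups. Our hard instances are disjoint unions of positive cliques, so our lower bounds also apply to that question.

**Hardness of approximation.** Lemma 6 combines the set cover gadget of Lund and Yannakakis [12] with birthday repetition [13]. It tests matchings of blocks, as Manurangsi and Rubinstein [14] do. Lemma 4 uses the standard Hadamard discrepancy argument. Our main technical contribution is the pair of constructions in Section 3.

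## 2 Problem Definition and Preliminaries

An instance is a complete signed graph on a set $V$ of $n$ points, with colors $V_1,\dots,V_\ell\subseteq V$ and rational caps $\alpha_1,\dots,\alpha_\ell\in(0,1]$. The *cost* of a clustering is the number of positive edges between clusters plus the number of negative edges inside clusters.

**Definition 1.** For $0\le\epsilon\le1$, a set $C$ is *$\epsilon$-fair* if $|V_i\cap C|\le(1+\epsilon)\alpha_i|C|$ for all $i$. It is *fair* if it is $0$-fair. A clustering is *$\epsilon$-feasible* if each cluster is a singleton or is $\epsilon$-fair.

**Definition 2.** $\mathrm{OPT}$ is the least cost of a partition into fair sets, and $\mathrm{OPT}_\epsilon$ is the least cost of an $\epsilon$-feasible clustering. An algorithm has *ratio* $\beta$ if, given an instance and $\epsilon>0$, it returns an $\epsilon$-feasible clustering of cost at most $\beta\cdot\mathrm{OPT}$.

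This is the guarantee in [1, Theorem 1]. A lower bound for it also applies to algorithms that return only fair clusters. All algorithms here are deterministic. In all our instances $V$ is fair, so $\mathrm{OPT}$ is finite.

Write $\{x\}$ for the fractional part of $x$. For a clustering $\mathcal C$ and a set $D$, let $\mathrm{err}_{\mathcal C}(D)=\min_{C\in\mathcal C}|C\triangle D|$.

**Fact 1.** Two clusterings $\mathcal C,\mathcal D$ disagree on at least $\frac12\sum_{D\in\mathcal D}|D|\,\mathrm{err}_{\mathcal C}(D)$ pairs.

*Proof.* A point of $C\cap D$ lies in exactly $|C\triangle D|$ such pairs. ∎

If the positive edges form disjoint cliques $\mathcal D$, this is a lower bound on the cost of $\mathcal C$.

An *arc* is a set of consecutive points in a cyclic order. Averaging over rotations gives the next fact.

**Fact 2.** For a subset $X$ of an $N$-point cycle and an integer $0\le a\le N$, some arc of length $a$ contains at least $a|X|/N$ points of $X$.

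The *Satisfiability Hypothesis* (SH) [15, 16] says that for no $\delta>0$ can 3SAT on $\nu$ variables be solved in time $O(2^{\nu^{1-\delta}})$. We do not assume the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [16]).

We use four known results.

- **Exact cover [17].** Given triples $S_1,\dots,S_m$ whose union $U$ has $3k$ elements, it is NP-hard to decide whether $k$ of them cover $U$.
- **Gap matching [18].** For some $\gamma>0$, it is NP-hard to distinguish whether a family of triples on $3m$ elements contains $m$ disjoint triples or at most $(1-\gamma)m$.
- **Label Cover [19]; see [14, Theorem 10].** For every fixed $\eta>0$, 3SAT on $\nu$ variables reduces in polynomial time to a bi-regular bipartite system of $M=\nu^{1+o(1)}$ constraints over a constant-size alphabet $\Sigma$. A constraint $f=(x,y)$ asks that a labeling $\phi$ satisfy $\pi_f(\phi(x))=\phi(y)$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise every labeling satisfies at most $\eta M$.
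- **Dominating set [20].** Unless FPT = W[1], there are no computable $F,f$ and no $f(s)n^{O(1)}$-time algorithm that distinguishes domination number at most $s$ from domination number greater than $F(s)$.

## 3 The Hard Instances

In both constructions, the positive edges form disjoint cliques, and an *isolated* point has only negative edges. A solution of the source problem gives a cheap fair repair of the cliques. Without a solution, some clique must change drastically.

### 3.1 Disjoint Colors

Start from an exact cover instance. We build one clique per triple, each one point short of a permitted size. A clique can be completed by one filler point, or by three points that represent its triple. There are too few filler points for all cliques. Further colors, called rulers, forbid shrinking a clique or growing it much.

**Parameters.** Assign the first $3k$ primes $p_e$ to the elements $e\in U$, and let $p\ge3k$ be the largest. Let $L$ be a power of two, and let $Q$ be the least power of two with $Q\ge96p^4\log_2L$. We require $L\ge6Qp$. Put
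$$q_e=Qp_e,\qquad w_j=Q\prod_{e\in S_j}p_e-1,\qquad t_j=Lw_j,\qquad T=LQp^3,\qquad \sigma=\frac{p}{LQ}.$$
Then $LQ\le t_j\le T-L$.

**Colors.**

- *Rulers.* Take the value $1/Q$ and the values $1/Q+2^{-a}$, for integers $a$ with $Q\le2^a\le L$. Each of these values is the cap of $16p^4$ different colors.
- *Elements.* For $e\in U$, choose an integer $c_e\in[L/2,2L/3]$ with $c_e\equiv1\pmod{q_e}$. Color $e$ has cap $\alpha_e=c_e/(Lq_e)$.
- *Filler.* The last color has the cap $\alpha_0$ that makes all caps sum to $1+\sigma$.

There are at most $Q/6$ rulers, each with cap at most $2/Q$. There are at most $Q/6$ element colors, each with cap at most $1/Q$. Since also $\sigma\le 1/Q$, we get
$$\tfrac12\le\alpha_0\le1,\qquad \ell\le Q,\qquad \alpha_{\min}\ge\frac1{2Qp}.$$

**Points.** The clique $D_j$ has $\lfloor\alpha_it_j\rfloor$ points of each non-filler color $i$, and enough filler points to make $|D_j|=t_j-1$. There are also $m-k$ isolated filler points, and one isolated point of each element color. Every point has exactly one color, and
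$$n=\sum_{j=1}^m t_j+2k.\tag{1}$$

### 3.2 Overlapping Colors

Start from a family $\mathcal E$ of subsets of a set $H$, integers $1\le b\le s$, and a power of two $g$ with $gb\ge4s$. We consider two cases.

- **Yes:** some $s$ elements of $H$ meet every $E\in\mathcal E$ in at least $b$ elements.
- **No:** every set of at most $gb$ elements is disjoint from some $E\in\mathcal E$.

Add unused elements until $h=|H|$ satisfies $h\ge gb$ and $g\mid h-s$. Let $N=2^d$ be the least power of two with $N\ge8h^3$. Put
$$W=N+h-s,\qquad \epsilon=\frac{gb}{16N}.$$

Take two new cyclically ordered sets $A$ and $Z$ of $N$ points each, and identify $A$ with $\mathbb F_2^d$. The positive cliques are $D=A\cup H$ and $Z$. Each way of choosing the three parts in a row below defines one color, their union.

| Type | Cap | Part in $A$ | Part in $H$ | Part in $Z$ |
|---|---|---|---|---|
| 1 | $1/2$ | an affine hyperplane | empty | an arc of length $N/2$ |
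| 2 | $1/2$ | an arc of length $W/2$ | empty | an arc of length $N/2$ |
| 3 | $1/g$ | an arc of length $W/g-\lvert E\rvert+b$ | a set $E\in\mathcal E$ | an arc of length $N/g-s$ |

All lengths are integers in $[0,N]$, and $\ell\le(|\mathcal E|+3)N^2$.

The three types constrain any cluster close to $D$. Type 1 makes it keep almost all of $A$. Type 2 limits how much of $H$ it can lose. Type 3 forces the lost elements to hit every set in $\mathcal E$.

### 3.3 The Main Result

**Theorem 1.** For every $\delta\in(0,1)$, it is NP-hard to distinguish
$$\mathrm{OPT}\le3n\qquad\text{from}\qquad \mathrm{OPT}_{1/(4n)}\ge n^{2-\delta}.$$
This holds even when the colors partition $V$, both $\ell$ and $1/\alpha_{\min}$ are at most $n^\delta$, and $\sum_i\alpha_i\le1+n^{-1+\delta}$.

**Corollary 1.** Fix $c>0$ and $\delta\in(0,1)$, and suppose P ≠ NP. For disjoint colors, no polynomial-time algorithm has ratio $(\ell/\alpha_{\min})^c\epsilon^{-1+\delta}$. Nor can one always find an exactly fair clustering of cost at most $(\ell/\alpha_{\min})^cn^{1-\delta}\cdot\mathrm{OPT}$.

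**Theorem 2.** For overlapping colors, the following hold with $c_0=2^{-19}$.

(a) Fix $0<\alpha\le1/64$, and consider an algorithm with ratio $c_0/(\epsilon\alpha)$ on instances with $\alpha_{\min}\ge\alpha$. If it runs in polynomial time, then 3SAT can be solved in time $2^{\nu^{1/2+o(1)}}$. Under SH, it cannot run in time $\exp(\log^{2-\delta}(n\ell/\epsilon))$ for any $\delta>0$.

(b) Unless FPT = W[1], no polynomial-time algorithm has ratio $\psi(\alpha_{\min})/(\epsilon\alpha_{\min})$, for any computable $\psi$ with $\psi(\alpha)\to0$ as $\alpha\to0$.

## 4 Analysis

We bound the gap of each construction and then choose the parameters. In both cases, Fact 1 shows that a cheap clustering has a cluster close to each relevant clique. We read a solution of the source problem off those clusters.

### 4.1 Disjoint Colors

This subsection proves the following theorem.

**Theorem 3.** In the instance of Section 3.1, $V$ is fair. If there is an exact cover, then $\mathrm{OPT}\le3n$. Otherwise, $\mathrm{OPT}_\epsilon\ge L^2/8$ for every $\epsilon\le1/(4\min\{n,T\})$.

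We first determine when a growing clique gains room for another point of an element color.

**Lemma 1.** Let $u_{ej}=\lfloor\alpha_et_j\rfloor$, and let $r\ge0$ be real.

1. If $e\in S_j$, then $\alpha_e(t_j+2)\ge u_{ej}+1$.
2. If $r\le5/4$, or if $e\notin S_j$ and $r\le Q$, then $\alpha_e(t_j+r)<u_{ej}+1$.

*Proof.* Since $c_e\equiv1\pmod{q_e}$, we have $\{\alpha_et_j\}=\{w_j/q_e\}$. The number $w_j+1$ is a multiple of $Q$, and it is a multiple of $q_e$ exactly when $e\in S_j$. So this fractional part equals $1-1/q_e$ if $e\in S_j$, and is at most $1-(Q+1)/q_e$ otherwise. Both claims now follow from $\frac1{2q_e}\le\alpha_e\le\frac2{3q_e}$. ∎

The rulers lose nothing to rounding at size $t_j$, since $L\mid t_j$. Within distance $L/2$ of $t_j$, they all lose little only in a short interval starting at $t_j$.

**Lemma 2.** Let $r$ be real with $|r|\le L/2$. If $\{\alpha_ir\}<1/8$ for every ruler $i$, then $0\le r<Q/8$.

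*Proof.* Suppose $|r|\ge Q/4$. Let $2^a$ be the least power of two that is at least $\max\{Q,2|r|\}$. Then $Q\le2^a\le L$ and $\frac14\le|r|2^{-a}\le\frac12$.

However, $r2^{-a}$ is the difference of $(1/Q+2^{-a})r$ and $r/Q$, and both have fractional part below $1/8$. So $r2^{-a}$ is within $1/8$ of an integer, a contradiction.

Hence $|r|<Q/4$. A negative $r$ would give $\{r/Q\}>3/4$. Therefore $r\ge0$ and $r/Q=\{r/Q\}<1/8$. ∎

Because the caps sum to barely more than one, an $\epsilon$-fair set cannot afford much rounding loss.

**Lemma 3.** Let $\epsilon\le1/(4\min\{n,T\})$, and let $C$ be $\epsilon$-fair with $|C\triangle D_j|<L/4$. Then $|C|\ge t_j$. Moreover, if $C$ has more than $u_{ej}$ points of color $e$, then $e\in S_j$ and $|C|\ge t_j+2$.

*Proof.* Put $t=(1+\epsilon)|C|$ and $r=t-t_j$. Since $|C|\le\min\{n,T\}$, we have $0\le t-|C|\le1/4$. Hence $|r|\le L/4+2\le L/2$ and $t\le T$.

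The colors partition $C$, so
$$|C|\le\sum_i\lfloor\alpha_it\rfloor=(1+\sigma)t-\sum_i\{\alpha_it\}.$$
It follows that
$$\sum_i\{\alpha_it\}\le\sigma T+\tfrac14<2p^4.$$
Each ruler cap occurs $16p^4$ times, so $\{\alpha_ir\}=\{\alpha_it\}<1/8$ for every ruler. Lemma 2 gives $0\le r<Q/8$. Thus $|C|\ge t_j-1/4$, and $|C|\ge t_j$ by integrality.

Now suppose $C$ has more than $u_{ej}$ points of color $e$. Then $\alpha_e(t_j+r)\ge u_{ej}+1$. By Lemma 1, $e\in S_j$ and $r>5/4$. The latter gives $|C|>t_j+1$. ∎

*Proof of Theorem 3.* Adding one filler point to $D_j$ gives a set of size $t_j$, which obeys all non-filler caps. Only the $3k$ element counts were rounded down, so the number of filler points in this set is at most
$$\Big(1-\sum_{i\ne0}\alpha_i\Big)t_j+3k=\alpha_0t_j-\sigma t_j+3k\le\alpha_0t_j.$$
Hence the set is fair. Adding instead the three isolated points of $S_j$ gives a set of size $t_j+2$, which is fair by Lemma 1 and the same filler bound.

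To see that $V$ is fair, sum these bounds over $j$ and use (1). For an element color $e$, use the bound at size $t_j+2$ for one triple containing $e$.

Given an exact cover, complete its $k$ cliques with their element points, and the other $m-k$ cliques with filler points. All clusters are fair. Each cluster $C$ contains at most $3|C|$ negative edges, and no positive edge is cut. So $\mathrm{OPT}\le3n$.

Conversely, take an $\epsilon$-feasible clustering of cost less than $L^2/8$. Since $|D_j|\ge L$, Fact 1 gives for each $j$ a cluster $C_j$ with $|C_j\triangle D_j|<L/4$. It is not a singleton, so it is $\epsilon$-fair. Most of its points lie in $D_j$, so the clusters $C_j$ are distinct.

Let $J=\{j:|C_j|\ge t_j+2\}$, and let $u$ be the number of elements not covered by the triples indexed by $J$. Lemma 3 gives
$$\sum_j|C_j|\ge\sum_jt_j+2|J|.$$
If $e$ is uncovered, Lemma 3 also shows that the clusters $C_j$ contain at most $\sum_ju_{ej}$ points of color $e$. At least one point of that color therefore lies outside them. By (1),
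$$2|J|+u\le2k.$$
Counting elements gives $3|J|+u\ge3k$. Subtracting yields $|J|\ge k$, and then $|J|=k$ and $u=0$. So $J$ is an exact cover. ∎

### 4.2 Overlapping Colors

The goal here is the following theorem.

**Theorem 4.** In the instance of Section 3.2, $V$ is fair. In the Yes case $\mathrm{OPT}\le3sN$, and in the No case $\mathrm{OPT}_\epsilon\ge bN^2/(16s)$. Consequently, the cases are distinguished by any algorithm with ratio less than
$$\frac{g}{768\,\epsilon}\Big(\frac bs\Big)^2.$$

For the next two lemmas, fix an $\epsilon$-fair set $C$ with $|C\triangle D|<bN/(8s)$. Write
$$a=|C\cap A|,\qquad y=|C\cap H|,\qquad z=|C\cap Z|,\qquad \theta=a/N.$$
Then $\theta\ge7/8$, $zs/N\le b/8$, and $|C|\le2N$. The last bound gives $\epsilon|C|\le gb/8$. So every color satisfies
$$|V_i\cap C|\le\alpha_i\,(a+y+z+gb/8).\tag{2}$$

**Lemma 4.** We have $\theta(h-s)\ge h-s-1$.

*Proof.* Parseval's identity gives
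$$\sum_{\xi\ne0}\Big(\sum_{x\in C\cap A}(-1)^{\langle x,\xi\rangle}\Big)^2=a(N-a).$$
Some inner sum therefore has absolute value at least $\sqrt{a(N-a)/N}\ge\sqrt{(N-a)/2}$. One of the two corresponding hyperplanes contains at least $\frac12\big(a+\sqrt{(N-a)/2}\big)$ points of $C$.

By Fact 2, we can extend this hyperplane to a type 1 color that has at least $z/2$ points of $C\cap Z$. Inequality (2) now gives
$$\sqrt{(N-a)/2}\le y+gb/8\le2h.$$
Thus $(1-\theta)h\le8h^3/N\le1$, which implies the claim. ∎

**Lemma 5.** The set $H\setminus C$ has at most $gb$ elements and meets every $E\in\mathcal E$.

*Proof.* Choose both arcs of a type 2 color by Fact 2. Then (2) gives
$$\theta W+z\le a+y+z+gb/8.$$
Since $\theta W=a+\theta(h-s)$, Lemma 4 yields $h-y\le s+1+gb/8$. This is at most $gb$, because $s+1\le2s\le gb/2$.

Now suppose $E\subseteq C$ for some $E\in\mathcal E$. Choose both arcs of a type 3 color for $E$ by Fact 2. Then (2) gives
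$$|E|+\theta\Big(\frac Wg-|E|+b\Big)+\frac zg-\frac{zs}N\le\frac{a+y+z}g+\frac b8.$$
Drop the nonnegative term $(1-\theta)|E|$, and use $y\le h$ and Lemma 4:
$$\theta b-\frac{zs}N\le\frac{y-\theta(h-s)}g+\frac b8\le\frac{s+1}g+\frac b8\le\frac{5b}8.$$
The left side is at least $7b/8-b/8=6b/8$, a contradiction. ∎

*Proof of Theorem 4.* Colors of the three types have sizes $N$, $(W+N)/2$, and $(W+N)/g+b-s$. Since $n=2N+h\ge W+N$, the set $V$ is fair.

In the Yes case, let $S$ be the given set of $s$ elements, and use the clusters $D\setminus S$ and $Z\cup S$. The first has size $W$, and its color counts by type are at most $N/2$, $W/2$, and $W/g$. The second has size $N+s$, and its counts are at most $N/2$, $N/2$, and $N/g$. Both are fair, and the cost is $sW+sN\le3sN$.

An $\epsilon$-feasible clustering of cost below $bN^2/(16s)$ has, by Fact 1, a cluster $C$ with $|C\triangle D|<bN/(8s)$. This cluster is not a singleton, so Lemma 5 excludes the No case.

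The quotient of the two cost bounds is $bN/(48s^2)$. Substituting $N=gb/(16\epsilon)$ finishes the proof. ∎

### 4.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $K=\lceil35/\delta\rceil$, and let $L$ be the least power of two with $L\ge m^K$. We may assume that $m$ is large. Since $k\le m$, we then have $p\le m^2$, $\log_2L\le m$, and $Q\le m^{10}$. So $L\ge6Qp$, and
$$L\le n\le mT\le Lm^{17}.$$
The reduction therefore takes polynomial time. Moreover,
$$\ell\le m^{10},\qquad 1/\alpha_{\min}\le m^{13},\qquad \sigma\le m^{17}/n,\qquad L^2/8\ge n^2/m^{35}.$$
Since $m^{35}\le n^\delta$, Theorem 3 gives the result. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\delta'=\delta/(2c+2)$ and $\epsilon=1/(4n)$. If $\mathrm{OPT}\le3n$, either algorithm returns an $\epsilon$-feasible clustering of cost at most $12n^{2-2\delta'}$. For large $n$, this is less than $n^{2-\delta'}$. ∎

For Theorem 2(a), we need set systems in which $b/s$ is an absolute constant, however large $g$ is.

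**Lemma 6.** Fix $g$. In time $2^{\nu^{1/2+o(1)}}$, a 3SAT formula can be either decided or turned into a set system with $s=16b$. Satisfiable formulas give the Yes case of Section 3.2, and unsatisfiable formulas give the No case.

*Proof.* Reduce to Label Cover with $\eta=1/(4g^2)$, and let $b=\lceil\sqrt M\rceil$. If one side has fewer than $8b$ variables, decide the instance by enumerating the labelings of that side. Otherwise, split each side evenly into $8b$ blocks. By bi-regularity, each block meets at most $M/(4b)$ constraints.

An element of $H$ is a block together with a labeling of it. A *test* consists of $b$ constraints whose endpoints lie in $2b$ distinct blocks, together with a set $\Gamma_f\subseteq\Sigma$ for each of these constraints. Each test defines one set $E\in\mathcal E$. For each constraint $f=(x,y)$ of the test, $E$ contains

- the labelings $\phi$ of the block of $x$ with $\pi_f(\phi(x))\in\Gamma_f$, and
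- the labelings $\phi$ of the block of $y$ with $\phi(y)\notin\Gamma_f$.

Then $|H|=2^{O(\sqrt M)}$ and $|\mathcal E|\le(M2^{|\Sigma|})^b$, which gives the time bound.

A satisfying labeling restricts to $16b$ elements of $H$. For each constraint of a test, exactly one of the two relevant elements lies in $E$. This is the Yes case.

Now suppose the formula is unsatisfiable, and let $R\subseteq H$ with $|R|\le gb$. Let $\Lambda(x)$ be the set of labels that elements of $R$ give to the variable $x$. Call a constraint $f=(x,y)$ *consistent* if $\pi_f(\Lambda(x))\cap\Lambda(y)\ne\emptyset$.

At most $b$ blocks have more than $g$ elements of $R$, and these blocks meet at most $M/4$ constraints. Choose a random label from each nonempty list. Every other consistent constraint is then satisfied with probability at least $g^{-2}$, so there are at most $g^2\eta M=M/4$ of them. Hence at least $M/2$ constraints are inconsistent.

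Each constraint shares a block with at most $M/(2b)$ constraints, including itself. We can therefore greedily choose $b$ inconsistent constraints on distinct blocks. Taking $\Gamma_f=\Lambda(y)$ for each gives a set $E$ disjoint from $R$. ∎

*Proof of Theorem 2.* For (a), let $g$ be the largest power of two with $g\le1/\alpha$. Then $g\ge64$, so $gb\ge4s$ in Lemma 6. The resulting clustering instance has $\alpha_{\min}\ge\alpha$, and $n$, $\ell$ and $1/\epsilon$ are at most $2^{\nu^{1/2+o(1)}}$. The threshold in Theorem 4 is
$$\frac{g}{768\cdot256\,\epsilon}>\frac{c_0}{\epsilon\alpha}.$$
So the algorithm decides 3SAT. The two running times become $2^{\nu^{1/2+o(1)}}$ and, taking $\delta<1$, $2^{\nu^{1-\delta/2+o(1)}}$.

For (b), take a dominating set instance with parameter $s$. Let $H$ be its vertex set, let $\mathcal E$ be its closed neighborhoods, and put $b=1$. Compute a power of two $g\ge4s$ with $\psi(1/g)<1/(768s^2)$. By Theorem 4, the algorithm distinguishes domination number at most $s$ from domination number greater than $g$ in FPT time. ∎

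## 5 Tightness

We now supply the remaining entries of the table in Section 1.1.

### 5.1 Matching Upper Bounds

**Theorem 5.** If every point has at most $\Delta$ colors, then ratio $4+20\Delta/\epsilon$ is achievable in polynomial time. For arbitrary colors, ratio $4+80/\epsilon$ is achievable in time
$$\min\{n,2/\epsilon\}^{O(\log(2\ell)/\alpha_{\min})}$$
times a polynomial in the input size.

*Proof.* Compute a clustering $\mathcal D$ with the 4-approximation for unconstrained correlation clustering [21]. It disagrees with an optimal fair clustering $\mathcal C^*$ on at most $5\,\mathrm{OPT}$ pairs. Write $e_D=\mathrm{err}_{\mathcal C^*}(D)$. Fact 1 gives
$$\sum_{D\in\mathcal D}|D|\,e_D\le10\,\mathrm{OPT}.\tag{3}$$

Fix $D\in\mathcal D$ and let $d=|D|$. Call $R\subseteq D$ a *$\tau$-trim* if $|V_i\cap(D\setminus R)|\le(1+\tau)\alpha_id$ for all $i$. Suppose a subroutine has the following property for some $\kappa\ge1$: whenever an $(\epsilon/4)$-trim $S$ with $|S|\le\epsilon d/4$ exists, it finds an $(\epsilon/2)$-trim of size at most $\kappa|S|$.

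If the subroutine finds an $(\epsilon/2)$-trim $R$ with $|R|\le\epsilon d/4$, output $D\setminus R$ and make the points of $R$ singletons. The set $D\setminus R$ is $\epsilon$-fair because $1+\epsilon/2\le(1+\epsilon)(1-\epsilon/4)$. Otherwise, split all of $D$ into singletons.

Suppose $e_D\le\epsilon d/(4\kappa)$, and let $C^*\in\mathcal C^*$ attain $e_D$. Then $|C^*|\le(1+\epsilon/4)d$, so $D\setminus C^*$ is an $(\epsilon/4)$-trim of size at most $e_D$. In this case we separate at most $\kappa e_Dd$ pairs. If $e_D$ is larger, we separate at most $d^2/2\le2\kappa e_Dd/\epsilon$ pairs. By (3), the ratio is at most $4+20\kappa/\epsilon$. It remains to give the subroutines.

*Bounded overlap.* For each color $i$, delete any
$$\max\{0,\ |V_i\cap D|-\lfloor(1+\epsilon/2)\alpha_id\rfloor\}$$
of its points in $D$. This number is at most $|S\cap V_i|$, so we can take $\kappa=\Delta$.

*Arbitrary overlap.* We achieve $\kappa=4$. Let $B=\epsilon\alpha_{\min}d/4$.

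If $B<4\ln(2\ell)$, enumerate all subsets of size at most $\epsilon d/4<4\ln(2\ell)/\alpha_{\min}$, and take a smallest $(\epsilon/2)$-trim among them. There are at most $\min\{n+1,12/\epsilon\}^{\epsilon d/4}$ such subsets, which is within the time bound.

Otherwise, minimize $X=\sum_vx_v$ over $x\in[0,1]^D$ subject to
$$\sum_{v\in V_i\cap D}(1-x_v)\le(1+\epsilon/4)\alpha_id\qquad\text{for all }i.$$
Then $X\le|S|$. If $X=0$, return the empty set. If not, put each $v$ in $R$ independently with probability $\min\{1,2x_v\}$.

Let $U_i=\{v\in V_i\cap D:x_v<1/2\}$, $\mu_i=\sum_{v\in U_i}x_v$, and $Y_i=|R\cap U_i|$. The number of surviving points of color $i$ is
$$|U_i|-Y_i\le(1+\epsilon/4)\alpha_id+\mu_i-Y_i.$$
So color $i$ meets the trim condition if $\mu_i\le B$ or $Y_i\ge\mu_i$. Consider
$$\Phi=\frac{|R|}{4X}+\sum_{i:\mu_i>B}2^{\lfloor\mu_i\rfloor-Y_i}.$$
We have $\mathbb E[2^{-Y_i}]=\prod_{v\in U_i}(1-x_v)\le\exp(-\mu_i)$. Since $1-\ln2>1/4$, each term of the sum has expectation less than $\exp(-B/4)\le1/(2\ell)$. Hence $\mathbb E\Phi<1$.

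The method of conditional expectations, as in Raghavan [22], finds an outcome with $\Phi<1$ in polynomial time. That outcome is an $(\epsilon/2)$-trim of size less than $4X$. ∎

### 5.2 Fixed Violation

When $\epsilon$ and $\alpha_{\min}$ are both fixed, Theorem 5 gives ratio $O(1/\epsilon)$ in polynomial time. The last theorem shows that this order is optimal. In particular, the $O(1/\epsilon)$ bound of [1, Corollary 2] for caps $1/2$ is tight.

**Theorem 6.** There is an absolute constant $c_1>0$ such that, for every fixed $0<\epsilon\le1/6$, ratio $c_1/\epsilon$ is NP-hard. This holds with overlapping colors whose caps all equal $1/2$.

*Proof.* Take a gap matching instance with triples $\mathcal T$ on a set $U$ of $3m$ elements, where $m\ge2$. Let $k\ge3$ be the largest odd integer with $k\le1/(2\epsilon)$. The elements of $U$ are isolated points. Add $m$ positive cliques $K_1,\dots,K_m$, each a copy of $\mathbb Z_k$.

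For an arc $I\subseteq\mathbb Z_k$, let $\hat I$ be the union of its copies in all cliques. The colors are

- the sets $\hat I$ with $|I|=(k+3)/2$, and
- the sets $\hat I\cup X$ with $|I|=(k-1)/2$, where $X$ is a three-element subset of $U$ that is not in $\mathcal T$.

Each color has at most $m(k+3)/2=n/2$ points, so $V$ is fair. A clique together with a triple of $\mathcal T$ is also fair. Thus $m$ disjoint triples give $\mathrm{OPT}\le m(3k+3)\le4mk$.

Now suppose at most $(1-\gamma)m$ triples are disjoint, and take any $\epsilon$-feasible clustering. Call $K_j$ *preserved* if some cluster $C$ has $|C\triangle K_j|<k/10$. Such a cluster is $\epsilon$-fair and belongs to only one preserved clique.

Put $X=C\cap U$ and $y=|C\setminus U|$. Then $0.9k<y<1.1k$ and $\epsilon|C|\le0.55$. Averaging the first family of constraints over rotations of $I$ gives
$$3y/k\le|X|+0.55,$$
so $|X|\ge3$. If $|X|=3$ and $X\notin\mathcal T$, averaging the second family gives $3\le y/k+0.55$, which is false.

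So each preserved clique takes either a triple of $\mathcal T$ or at least four points of $U$. Let $m_3$ and $m_4$ count the two kinds. Then $m_3\le(1-\gamma)m$ and $3m_3+4m_4\le3m$. Adding these gives $m_3+m_4\le(1-\gamma/4)m$.

By Fact 1, the cost is at least
$$\frac12\cdot\frac{\gamma m}4\cdot k\cdot\frac k{10}=\frac{\gamma mk^2}{80}.$$
The gap is therefore at least $\gamma k/320=\Omega(1/\epsilon)$. ∎

## References

[1] S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. AISTATS 2023; arXiv:2206.05050.

[2] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.

[3] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

[4] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.

[5] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. arXiv:2511.11539.

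[6] S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz. Fair correlation clustering. arXiv:2002.03508.

[7] S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. AISTATS 2020.

[8] K. Casel, T. Friedrich, M. Schirneck, S. Wietheger. Fair correlation clustering in forests. arXiv:2302.11295.

[9] J. Blaha, R. Ganian, K. Gillig, J. S. Højlev, S. Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683.

[10] R. Schwartz, R. Zats. Fair correlation clustering in general graphs. APPROX 2022.

[11] K. Chatterjee. Creating robust and fair graph structures for connectivity and clustering. arXiv:2605.20897.

[12] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41, 1994.

[13] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.

[14] P. Manurangsi, A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. COLT 2017; arXiv:1705.09517.

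[15] R. Stearns, H. Hunt. Power indices and easier hard problems. *Mathematical Systems Theory* 23, 1990.

[16] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.

[17] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[18] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

[19] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM* 57, 2010.

[20] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM* 66, 2019.

[21] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS* 71, 2005.

[22] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *JCSS* 37, 1988.
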